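# Momentum Masking without Model Synchronization: An Exact Speedup Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The SLAMB optimizer averages a random fraction $k$ of the momentum coordinates at every step, and averages the model parameters periodically. We ask how many of these model averages are needed. For SLAMB's communication scheme with its adaptive rescalings held constant, we determine the optimally tuned worst-case error on smooth non-convex problems, including the leading constant. With $n$ nodes, $T$ steps and $R\le T^{1/3-c}$ model averages, it is

$$(1+o(1))\sqrt{\frac{2L\Delta}{T}\left(\frac{\sigma^2}{n}+\frac{8(1-k)\,\ell\Delta}{kR\log(T/R^3)}\right)}.$$

Here $L$ is the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance, and $\ell$ a bound on negative curvature. Thus replicas that never exchange parameters attain linear speedup on up to order $\log T$ nodes, and no choice of constant learning rate and momentum goes further. We trace this limit to a small surplus weight that each node gives to its own gradients. If the masks are scheduled in advance, that weight can be subtracted without extra communication. Linear speedup then holds for $n=o(T^{3/5})$ with no model averaging, even on heterogeneous data.

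## 1. Introduction

Communication limits the scale of data-parallel training. SLAMB (Xu et al., 2023) reduces it by averaging only a random subset of the momentum coordinates. On the other coordinates each node uses its local value. The replicas therefore drift apart, and SLAMB averages the full model every $H$ steps to bring them back together.

The experiments of Xu et al. suggest that this second channel does little. Their BERT score barely changes between $H=10$ and $H=500$. Removing model averaging lowers the SQuAD F1 score from 90.622 to 90.176, whereas removing adaptive scaling lowers it to 89.177. Existing theory does not explain why training survives. Their convergence theorem sets the momentum to zero and assumes a bound on the effect of drift. The later bounds of Iacob et al. (2025a,b) include momentum, but diverge as model averaging becomes rare.

This raises a question: *how much parallel speedup is available to replicas that share part of their momentum but rarely or never share their parameters?* We answer it for the linear core of SLAMB, which keeps momentum masking, local updates and model averaging, and replaces the adaptive rescalings by a constant learning rate. Table 1 compares the results.

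*Table 1. Model averages needed during training to obtain the rate $O(1/\sqrt{nT})$, for a fixed fraction $k$ of momentum communication.*

| Analysis | Model averages | Matching lower bound |
|---|---|---|
| Xu et al. (2023) | not quantified | no |
| Iacob et al. (2025a,b) | bounds require $\Omega(T^{1/4})$, even for fixed $n$ | no |
| Theorem 4.1 | none for $n=O(\log T)$; $\Theta(n/\log T)$ for larger $n\le T^{1/3-c}$ | yes, with the constant |
| Theorem 4.2 (modified update) | none for $n=o(T^{3/5})$ | – |

We make three contributions.

- We show that momentum masking alone recovers the synchronous rate, with the same leading constant, when $n=o(\log T)$. This requires neither convexity nor bounded gradients.
- We prove a matching lower bound for every constant learning rate and momentum. Rare model averaging costs exactly as much as an added gradient variance of $8(1-k)\ell\Delta/(kR\log(T/R^3))$.
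- We give a look-ahead correction under which the replicas agree exactly on every coordinate whose momentum has just been averaged. It removes the logarithmic limit.

## 2. Related Work

**Partial synchronization.** Applying the compression error locally and averaging models later appears in CSER (Xie et al., 2020) and in SLAMB. The closest analyses are those of DES-LOC and MT-DAO (Iacob et al., 2025a,b). They average entire parameter and momentum vectors with separate probabilities, and they allow heterogeneous data. For probabilities $1/H$ and $k$, their bounds involve $\psi\asymp\rho H^2$, where $\rho$ is the factor in our equation (1). They require $\eta\lesssim\min\{1-\beta,\psi^{-1/2}\}$, so a step size $\eta\asymp T^{-1/2}$ forces $H\lesssim T^{3/4}$. Error-feedback methods (Stich et al., 2018) avoid drift by keeping the replicas identical. They give up local updates, and our lower bound does not concern them.

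**Local updates and momentum.** Local momentum methods were analyzed by Yu et al. (2019) and by Cheng & Glasgow (2024). Shared momentum is known to reduce client drift (Karimireddy et al., 2020; Cheng et al., 2024). A number of averaging rounds independent of $T$ is known to suffice under strong convexity or the Polyak–Łojasiewicz condition (Spiridonoff et al., 2021), and for a variance-reduced method under convexity (Dahan et al., 2026). Those results count all communication. We count model averages while a sparse momentum channel stays open.

**Lower bounds.** The order $\sqrt{L\Delta\sigma^2/(nT)}$ of synchronous SGD (Ghadimi & Lan, 2013) is optimal (Arjevani et al., 2023). Woodworth et al. (2020) and Glasgow et al. (2022) prove lower bounds for convex Local SGD. We follow Drori & Shamir (2020) in fitting a non-convex function to prescribed trajectories. Our fitting uses an envelope in the style of Lasry & Lions (1986).

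## 3. Motivation and Insights

This section is informal; the proofs are in the appendix. Let $\eta$ be the learning rate and $\beta$ the momentum parameter. Put $\alpha=1-\beta$ and $q=1-k$.

**The private share of a gradient.** A node's deviation from the average gradient enters its momentum with weight $\alpha$. It then decays by a factor $\beta$ per step and survives each mask with probability $q$. Its expected total weight is

$$\rho=\alpha q\sum_{j\ge0}(q\beta)^j=\frac{q\alpha}{1-q\beta}.\tag{1}$$

The averaged model thus moves with step size $\eta$, while differences between replicas move with step size $\rho\eta$. When $\eta$ and $\alpha$ are both of order $T^{-1/2}$, the latter is of order $1/T$.

**Negative curvature.** Curvature $-\ell$ can amplify these differences by $e^{\theta}$ in one period, where

$$\theta=\rho\eta\ell H.\tag{2}$$

The resulting squared gradient error is roughly $e^{2\theta}/H$. It stays below the target $(RT)^{-1/2}$ as long as $\theta<\frac14\log(T/R^3)$.

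**The price of inertia.** Taking $\beta$ closer to one reduces $\theta$. However, heavy ball has worst-case error

$$\frac{\Delta}{\eta T}+\frac{L\Delta}{\alpha T}+\frac{L\eta\sigma^2}{2n}.$$

Minimizing this under the constraint on $\theta$ gives the formula in the abstract.

**Why a saddle is not enough.** On a concave quadratic, the averaged model is more unstable than the differences by a factor $1/\rho$, so the replicas leave the saddle together. A lower bound needs a loss that pushes them apart while exerting no force on their random average. We build a loss with a ridge along every path that the average can take.

## 4. Algorithm

**Problem setup.** Each of $n$ nodes has stochastic gradients of $f:\mathbb R^d\to\mathbb R$, and all start at $x_1$. We write $T=RH$. For $R=1$ the only model average comes after the last step, so no parameters are exchanged during training.

**Notations and definitions.** A bar denotes the average over nodes, $\odot$ the entrywise product, and $[x]_j$ the $j$-th entry. Logarithms are natural. We measure error at the averaged model and at the replicas:

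$$\mathcal E_{\rm avg}=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar x_t)\|^2,\qquad \mathcal E_{\rm node}=\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\mathbb E\|\nabla f(x_t^i)\|^2 .$$

### 4.1. Masked momentum

> **Algorithm 1** Masked momentum (on each node $i$)
>
> Set $m_0^i=0$. For $t=1,\dots,T$:
> 1. Compute a stochastic gradient $g_t^i$ at $x_t^i$.
> 2. $w_t^i=\beta m_{t-1}^i+\alpha g_t^i$
> 3. $m_t^i=M_t\odot\bar w_t+(1-M_t)\odot w_t^i$  **{Sync $m$}**
> 4. $x_{t+1}^i=x_t^i-\eta\,(m_t^i-W_t\odot g_t^i)$
> 5. If $H$ divides $t$, replace $x^i_{t+1}$ by $\bar x_{t+1}$.  **{Sync $x$}**

**Plain version.** Take $W_t=0$. The masks $M_t$ are shared by all nodes and have independent Bernoulli$(k)$ entries. This is SLAMB with the second-moment, trust-ratio, staleness and bias-correction factors replaced by constants.

**Look-ahead version.** Fix the masks in advance so that every coordinate is selected at least once in any $K$ consecutive steps. Cycling through $K=\lceil1/k\rceil$ blocks does this within the same average bandwidth. Let $[N_t]_j\ge0$ be the number of steps from $t$ until coordinate $j$ is next selected. Set $[W_t]_j=1-\beta^{[N_t]_j}$ and delete line 5.

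### 4.2. Convergence analysis

**Assumptions.** An *instance*, in any dimension, satisfies the following.

1. $\nabla f$ is $L$-Lipschitz and $f+\frac\ell2\|\cdot\|^2$ is convex, where $0<\ell\le L$. The choice $\ell=L$ allows every $L$-smooth function.
2. $f(x_1)-\inf f\le\Delta$.
3. A query at $x$ returns $\nabla f(x)+\xi$ using fresh randomness. The law of $\xi$ depends only on $x$, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

**Theorem 4.1.** *Fix $L\ge\ell>0$, $\Delta,\sigma,c_0>0$ and $k\in(0,1)$. Let $T\to\infty$, with $n=n(T)\ge1$ arbitrary and $1\le R\le T^{1/3-c_0}$. Put*

$$\Lambda=\log\frac{T}{R^3},\qquad v_0=\frac{8q\ell\Delta}{kR\Lambda},\qquad v=\frac{\sigma^2}n+v_0,\qquad U=\sqrt{\frac{2L\Delta v}{T}} .$$

*For the plain version and either $\mathcal E\in\{\mathcal E_{\rm avg},\mathcal E_{\rm node}\}$,*

$$\inf_{\eta>0,\;0\le\beta<1}\ \sup_{\text{instances}}\ \mathcal E=(1+o(1))\,U .$$

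The tuning that attains this has $\eta=\sqrt{2\Delta/(LTv)}$, with $\eta(1-\beta)$ just below $k\Lambda/(4q\ell H)$.

**Theorem 4.2.** *Let node $i$ query an $L$-smooth function $f_i$, with noise as in Assumption 3. Suppose $f=\frac1n\sum_if_i$ satisfies Assumption 2, and $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$ everywhere. The look-ahead version has these properties.*

1. *If $[M_t]_j=1$, then $[x^i_{t+1}]_j$ is the same on all nodes.*
2. *Fix $L,\Delta,\sigma,\zeta,K$, and let $T\to\infty$ with $n=o(T^{3/5})$. With $\eta=\sqrt{2n\Delta/(L\sigma^2T)}$ and $\alpha=(nT)^{-1/8}$, both errors are at most $(1+o(1))\sqrt{2L\Delta\sigma^2/(nT)}$.*

The theorems are proved in Appendices B and C.

## 5. Speedup Analysis

**Scaling efficiency.** Synchronous SGD on $S$ nodes has the asymptotic guarantee $\sqrt{2L\Delta\sigma^2/(ST)}$. By Theorem 4.1, $n$ nodes running the plain version are worth $S$ synchronous nodes, where

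$$\frac1S\sim\frac1n+\frac1{n_c},\qquad n_c=\frac{k}{1-k}\cdot\frac{\sigma^2}{8\ell\Delta}\cdot R\log\frac T{R^3}.$$

Efficiency tends to one when $n\ll n_c$ and to one half when $n=n_c$. For $n\le T^{1/3-c_0}$, constant efficiency therefore needs $R=\Omega(1+n/\log T)$, and this order suffices. Longer runs need fewer model averages in total.

**Batch size and compression ratio.** The critical number $n_c$ is proportional to the local variance $\sigma^2$. Doubling the local batch halves it, and doubling $k/(1-k)$ restores it. So in this model, large batches tolerate less compression.

**Role of curvature.** The added variance $v_0$ depends on $\ell$ but not on $L$. To leading order, model averaging is needed only to counter negative curvature.

## 6. Conclusions

Sparse momentum averaging can replace model averaging on order $\log T$ nodes, and each further model average raises this capacity by about the same amount. Subtracting the private share of each gradient removes the limit.

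These results are asymptotic in $T$ for fixed $k$, and we report no experiments. They do not cover SLAMB's adaptive rescalings or time-varying hyperparameters. The hard instance has very large dimension and sparse, position-dependent noise. We do not know whether Gaussian noise gives the same constant.

## A. Notation

Fix $\varepsilon\in(0,1/4)$. Constants $c,C>0$ depend only on $\varepsilon$ and the fixed parameters of the theorems, and $T$ is sufficiently large.

For a family $y=(y^i)$, put $\delta y^i=y^i-\bar y$ and $\|y\|_*^2=\frac1n\sum_i\mathbb E\|y^i\|^2$. The map $\delta$ is an orthogonal projection for this norm.

Write $b=q\beta$ and $\gamma=\rho\eta$, so that $\theta=\gamma\ell H$. Since $1-b=k+q\alpha$,

$$q\alpha\le\rho\le\frac{q\alpha}k,\qquad \frac1\alpha=\frac qk\Big(\frac1\rho-1\Big).\tag{3}$$

In the setting of Theorem 4.1,

$$\Lambda\ge3c_0\log T,\qquad U\le CT^{-1/2},\qquad HU\ge c\Lambda^{-1/2}e^{\Lambda/2},\qquad 1/T=o(U).\tag{4}$$

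A *period* is an interval $\{jH+1,\dots,(j+1)H\}$. We have $\delta x_t=0$ at its first step. Both averaging operations preserve means, so in the plain version $(\bar x_t,\bar m_t)$ follows the heavy-ball recursion

$$m_t=\beta m_{t-1}+\alpha g_t,\qquad x_{t+1}=x_t-\eta m_t,\qquad m_0=0,\tag{5}$$

with input $g_t=\bar g_t$.

## B. Proof of Theorem 4.1

### B.1. Upper bound

**Lemma B.1.** *In (5), let $g_t=\nabla f(x_t)+e_t+\xi_t$. Here $e_t$ is determined by the past, and $\xi_t$ is a martingale difference with $\mathbb E\|\xi_t\|^2\le\varsigma^2$. Suppose $\kappa:=L\eta\beta/\alpha\le2$. Let $A$ and $B$ be the time averages of $\mathbb E\|\nabla f(x_t)\|^2$ and $\mathbb E\|e_t\|^2$, and put*

$$U'=\frac{(1+\kappa)\Delta}{\eta T}+\frac{L\eta\varsigma^2}2,\qquad Z=A+B+U'.$$

*Then $A\le U'+5\sqrt{BZ}+5L\eta Z$.*

*Proof.* Let $G_t=\nabla f(x_t)$ and $\mu=\eta\beta/\alpha$. We use the quadratic upper model at the usual virtual iterate $x_t-\mu m_{t-1}$ (see Yu et al., 2019):

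$$Q_t=f(x_t)-\mu\langle G_t,m_{t-1}\rangle+\tfrac L2\mu^2\|m_{t-1}\|^2\ \ge\ \inf f .$$

Smoothness and the identity $(\eta+\mu)m_t=\mu m_{t-1}+\eta g_t$ give

$$\begin{aligned}Q_{t+1}&\le f(x_t)-(\eta+\mu)\langle G_t,m_t\rangle+\tfrac L2(\eta+\mu)^2\|m_t\|^2\\&=Q_t-\eta\langle G_t,g_t\rangle+\kappa\eta\langle m_{t-1},g_t\rangle+\tfrac L2\eta^2\|g_t\|^2 .\end{aligned}$$

With $x_0=x_1$, smoothness also gives

$$\eta\langle m_{t-1},G_t\rangle\le f(x_{t-1})-f(x_t)+\tfrac L2\eta^2\|m_{t-1}\|^2.$$

Take expectations, sum over $t$, and divide by $\eta T$. If $Y$ is the time average of $\mathbb E\|m_{t-1}\|^2$, we obtain

$$A\le U'+\sqrt{AB}+\kappa\sqrt{YB}+\tfrac12L\eta\kappa Y+L\eta(A+B).$$

The weights $\alpha\beta^j$ sum to one and their squares sum to at most $\alpha$. Hence $Y\le4A+4B+2\alpha\varsigma^2$. Since $\kappa\alpha\le L\eta$, we get $\kappa Y\le8Z$ and $\kappa^2Y\le16Z$, and the claim follows. ∎

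**Lemma B.2.** *There is a constant $C_k$, depending only on $k$, with the following property. If $V:=C_k\eta\alpha\sigma\sqrt H e^\theta\le\sigma/L$, then the plain version satisfies $\|\delta x_t\|_*\le V$ for all $t$.*

*Proof.* We use induction on $t$; constants in this proof depend only on $k$. Assume the bound for all $s\le t$. Put $\nu=\eta\alpha\sigma$ and $h_s=\delta(\nabla f(x_s^i))_i$. Then $\|h_s\|_*\le L\|\delta x_s\|_*\le\sigma$ and $\|\delta g_s\|_*\le2\sigma$.

Since $\delta m_s=(1-M_s)\odot\delta w_s$ with a fresh mask,

$$\|\delta m_s\|_*=\sqrt q\,\|\delta w_s\|_*,\qquad \|\delta w_s\|_*\le\|\delta m_{s-1}\|_*+2\alpha\sigma .$$

So both norms are at most $4\alpha\sigma/k$.

Let $y_s=\delta x_s-\frac{\eta b}{1-b}\delta m_{s-1}$. Then $\|y_s-\delta x_s\|_*\le C\nu$ for $s\le t+1$. Within a period,

$$y_{s+1}=y_s-\gamma h_s-\chi_s,\qquad \chi_s=\gamma\,\delta\xi_s+\frac{\eta}{1-b}(\delta m_s-q\,\delta w_s).$$

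Here $\chi_s$ has conditional mean zero, and both $\|\chi_s\|_*$ and $\gamma\|h_s\|_*$ are at most $C\nu$. Assumption 1 gives

$$\langle\delta x_s,h_s\rangle_*=\frac1n\sum_i\mathbb E\langle x_s^i-\bar x_s,\nabla f(x_s^i)-\nabla f(\bar x_s)\rangle\ge-\ell\|\delta x_s\|_*^2 .$$

Therefore

$$\|y_{s+1}\|_*^2\le\|y_s\|_*^2+2\gamma\ell\|\delta x_s\|_*^2+C\nu^2\le(1+2\gamma\ell)\|y_s\|_*^2+C\nu^2 .$$

The second step uses $\|\delta x_s\|_*^2-\|y_s\|_*^2\le C\nu\|\delta x_s\|_*$ and $\gamma\ell\|\delta x_s\|_*\le\gamma\sigma\le C\nu$.

Each period starts with $\|y_s\|_*\le C\nu$. Iterating gives $\|\delta x_{t+1}\|_*^2\le C\nu^2He^{2\theta}$, where $C$ does not depend on $C_k$. Taking $C_k=\sqrt C$ closes the induction. ∎

*Proof of the upper bound.* Choose

$$\eta=\sqrt{\frac{2\Delta}{LTv}},\qquad \alpha=\frac{(1-\varepsilon)k\Lambda}{4q\ell H\eta}=(1-\varepsilon)\frac{L\eta v}{v_0}.$$

Then $\alpha\to0$, $L\eta\to0$ and $\kappa\le v_0/((1-\varepsilon)v)\le2$. By (3), $\theta\le(1-\varepsilon)\Lambda/4$. By (4),

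$$L^2V^2\le C\Lambda^2e^{(1-\varepsilon)\Lambda/2}/H=o(U),$$

so Lemma B.2 applies.

Now apply Lemma B.1 to $\bar x_t$, with $\varsigma^2=\sigma^2/n$ and $B\le L^2V^2$. Since $U=L\eta v$,

$$U'\le\frac{L\eta}2\Big(v+\frac{v_0}{1-\varepsilon}+\frac{\sigma^2}n\Big)\le\frac U{1-\varepsilon}.$$

Hence $\mathcal E_{\rm avg}\le(1+o(1))U/(1-\varepsilon)$. Also $\sqrt{\mathcal E_{\rm node}}\le\sqrt{\mathcal E_{\rm avg}}+LV$. Let $\varepsilon\to0$. ∎

### B.2. Two convex instances

**The slope.** Put $E=\eta\sum_{t\le T}(1-\beta^t)$ and $g^2=\frac\Delta4\min\{L,1/E\}$. Let $f_0(z)$ have slope $-g$ for $z\le gE$, then curvature $L/2$ until its slope reaches zero, and then be constant. Its gap from $z_1=0$ is $g^2E+g^2/L\le\Delta/2$.

Without noise, all nodes follow $z_{t+1}=z_t+\eta g(1-\beta^t)$, and both errors equal $g^2$. Any tuning with worst-case error at most $U$ therefore satisfies

$$g^2=\frac{\Delta}{4E}\le U,\qquad \eta\ge\frac{\Delta}{4TU},\qquad gE\ge\frac{\Delta}{4\sqrt U}.\tag{6}$$

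**Lemma B.3 (the quadratic).** *Let $0<\lambda\le L$ and $\eta\alpha\lambda\le1$. Run (5) on $\lambda x^2/2$ with $\lambda x_1^2/2=\Delta$ and i.i.d. centered noise of variance $\varsigma^2$. Let $A=\frac1T\sum_t\mathbb E(\lambda x_t)^2$.*

*(a) $A\ge\lambda\Delta/((\alpha+2T^{-3/4})T)-O(1/T)$.*

*(b) If $t\le T$ and $t\min\{\alpha,\eta\lambda\}\ge\log^2T$, then $\lambda^2\operatorname{Var}x_t\ge(1-o(1))\lambda\eta\varsigma^2/2$.*

*(c) If $\min\{\alpha,\eta\lambda\}\ge T^{-3/4}$, then*

$$A\ge\frac\Delta{\eta T}+\frac{\lambda\Delta}{\alpha T}+(1-o(1))\frac{\lambda\eta\varsigma^2}2-O(1/T).$$

*Proof.* Let $p=1+\beta-\eta\alpha\lambda$. We have $x_t=u_t-\eta\alpha\sum_{s<t}h_{t-s}\xi_s$, where $u$ and $h$ both solve $u_{t+1}=pu_t-\beta u_{t-1}$. Their initial values are $u_0=u_1=x_1$ and $(h_0,h_1)=(0,1)$.

Non-real characteristic roots have modulus $\sqrt\beta$. Real roots satisfy $\beta\le z_-\le z_+<1$ and $(1-z_-)(1-z_+)=\eta\alpha\lambda$, so $z_+\le1-\eta\lambda$. Thus, with $\varrho=1-\min\{\alpha/2,\eta\lambda\}$, both $|h_t|$ and $|u_t/x_1|$ are $O((t+1)\varrho^t)$.

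Put $\vartheta=p/(1+\beta)$. Whenever both roots lie in the open unit disc, every solution satisfies

$$\sum_{t\ge0}u_t^2=J(u_0,u_1):=\frac{u_0^2}{1-\beta^2}+\frac{(u_1-\beta\vartheta u_0)^2}{(1-\beta^2)(1-\vartheta^2)}.\tag{7}$$

This follows by telescoping the identity $J(u_0,u_1)=u_0^2+J(u_1,u_2)$.

For (a), let $r=1-T^{-3/4}$ and apply (7) to $r^tu_t$, whose coefficients are $(rp,r^2\beta)$. The sum is at least $x_1^2/(2\alpha+4T^{-3/4})$. The terms with $t=0$ or $t>T$ contribute $O(x_1^2)$, and $\lambda^2x_1^2=2\lambda\Delta$.

For (b) and (c), note that $(1-\beta^2)(1-\vartheta^2)\le2\eta\alpha^2\lambda$ and $1-\beta\vartheta\ge\alpha$. So (7) gives

$$\sum_{t\ge0}(\eta\alpha h_t)^2\ge\frac\eta{2\lambda},\qquad \sum_{t\ge0}(\lambda u_t)^2\ge\frac{\lambda\Delta}\alpha+\frac\Delta\eta .$$

Under the hypothesis of (b), $\sum_{j\ge t}h_j^2=o(1)$, while $\sum_j h_j^2\ge1$. This proves (b). For (c), use (b) for all $t\ge T^{7/8}$, and drop the terms $t=0$ and $t>T$ from the second sum. ∎

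### B.3. An instance that separates the replicas

The *mean-mask algorithm* is the plain version with every mask entry replaced by the number $k$. In it,

$$\delta m_t=b\,\delta m_{t-1}+q\alpha\,\delta g_t.$$

So within a period, the deviations follow (5) with parameters $(\gamma,b)$ in place of $(\eta,\beta)$.

**Lemma B.4.** *Take an instance with $x_1=0$ whose noise is a function of $x$ and of a seed from a finite set. Suppose this function is continuous in $x$ at every point the mean-mask algorithm can query. Then each worst-case error of the plain version is at least the corresponding error of the mean-mask algorithm on this instance.*

*Proof.* Replace each coordinate by $N$ copies, and let $[PX]_j=N^{-1/2}\sum_{l\le N}X_{jl}$. Since $PP^\top=I$, the function $F(X)=f(PX)$ with noise $P^\top\xi(PX)$ is an instance. It satisfies $\|\nabla F(X)\|=\|\nabla f(PX)\|$.

Each entry of an iterate has the form

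$$[X_t^i]_{jl}=N^{-1/2}\sum_{s<t}\sum_{i'}C^{i,i'}_{t,s}(j,l)\,[g_s^{i'}]_j ,$$

where $g_s^{i'}\in\mathbb R^d$ is the stochastic gradient at $PX_s^{i'}$. The coefficient depends only on the masks of entry $(j,l)$ and is affine in each of them. By the law of large numbers, its average over $l$ tends almost surely to its value at $M\equiv k$.

Couple the seeds. By induction on $t$, $PX^i_t$ tends almost surely to the mean-mask iterate as $N\to\infty$. Fatou's lemma completes the proof. ∎

**Lemma B.5.** *For a finite nonempty set $\mathcal M$ and $\lambda,h>0$, define*

$$F_0(y)=\max\{-\tfrac\lambda4\operatorname{dist}(y,\mathcal M)^2,-h\},\qquad \Psi_{\mathcal M,\lambda,h}(x)=\min_y\{F_0(y)+\tfrac\lambda2\|x-y\|^2\}.$$

*Then:*

1. *$-h\le\Psi\le0$, and $\nabla\Psi$ is $\lambda$-Lipschitz.*
2. *$\Psi(x)=-h$ if $\operatorname{dist}(x,\mathcal M)^2\ge4h/\lambda$.*
3. *If $\pi$ is a nearest point of $\mathcal M$ to $\pi+2u$ and $\lambda\|u\|^2\le h$, then $\Psi(\pi+u)=-\frac\lambda2\|u\|^2$ and $\nabla\Psi(\pi+u)=-\lambda u$.*

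*Proof.* We have $-h\le\Psi\le F_0\le 0$, which gives the range and item 2.

The function $F_0+\frac\lambda4\|\cdot\|^2$ is a maximum of convex functions, hence convex. So the minimizer $y=y(x)$ is unique and $\nabla\Psi(x)=\lambda(x-y)\in\partial F_0(y)$. This is the standard formula for Moreau envelopes of weakly convex functions (Davis & Drusvyatskiy, 2019).

Weak convexity then gives $\langle x-x',y-y'\rangle\ge\frac12\|y-y'\|^2$. Equivalently, $\|(x-y)-(x'-y')\|\le\|x-x'\|$, which is the Lipschitz bound.

For item 3, bound $F_0(y)$ below by $-\frac\lambda4\|y-\pi\|^2$. At $x=\pi+u$, the resulting objective is minimized at $y=\pi+2u$, where the bound is an equality. ∎

**Proposition B.6.** *Let $n>R\sqrt\Lambda$. For either error measure, every tuning with worst-case error at most $U$ has $\theta<(1+3\varepsilon)\Lambda/4$.*

*Proof.* Here $n\ge2$ and $v\le C/(R\sqrt\Lambda)$. Hence

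$$TU^2\to0,\qquad HU\le Ce^{\Lambda/2},\qquad R^2U\le Ce^{-\Lambda/2}.\tag{8}$$

Suppose $\theta\ge(1+3\varepsilon)\Lambda/4$. By Lemma B.4, it suffices to make the mean-mask algorithm incur error greater than $U$. Set

$$\theta_0=\min\{(1-\varepsilon)\theta,\tfrac12\log H\},\qquad \tau=H/\theta_0,\qquad \lambda=1/(\gamma\tau).$$

Then $\lambda\le(1-\varepsilon)\ell$ and $\theta_0\ge(1+\varepsilon)\Lambda/4$. Call a step *late* if it is among the last $3\lceil\tau\rceil$ steps of its period.

**Step 1: responses to an impulse at step $s$.** The response of the mean is $a_{t,s}=\eta(1-\beta^{t-s})$ for $t>s$, and zero otherwise. The response $d_t=d_{t,s}$ of a deviation under curvature $-\lambda$ starts from zero and obeys

$$p_t=bp_{t-1}+(1-b)\big(d_t/\tau+\gamma\mathbf 1_{t=s}\big),\qquad d_{t+1}=(d_t+p_t)\mathbf 1_{H\nmid t}.$$

Let $d^0_{t,s}$ be the solution without the term $d_t/\tau$. All these quantities are nonnegative. Put $\mathbf d_t=(d_{t,s})_s$ and $D=\gamma\sqrt\tau e^{\theta_0}$. We claim that

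$$d^0_{t,s}\le qa_{t,s},\qquad d_{t,s}\le C(1+\rho e^{\theta_0})a_{t,s},\tag{9}$$

$$\|\mathbf d_t\|\le D\ \text{ for all }t,\qquad \|\mathbf d_t\|\ge cD\ \text{ for late }t.\tag{10}$$

The first bound holds because $d^0_{t,s}\le\eta q\alpha\sum_{j<t-s}b^j$ and $b\le\beta$.

For the others, put $y_t=d_t+bp_{t-1}/(1-b)$. Within a period, $y_{t+1}=y_t+d_t/\tau+\gamma\mathbf 1_{t=s}$, and model averaging only decreases $y$. Hence $d_t\le y_t\le\gamma e^{(t-s)/\tau}$. For $t>s$ we also have

$$y_t-d_t\le\gamma q^{t-s}+\frac1{k\tau}\max_{t'<t}d_{t'}.\tag{11}$$

Since $e^{\theta_0}/\tau\to0$, (11) and induction show that every later period starts with $y_t\le\gamma$. Thus $d_{t,s}\le\gamma e^{\min\{j,H\}/\tau}$, where $j=t-s$.

Also $a_{t,s}\ge\frac\eta2\min\{1,\alpha j\}$. If $\alpha j\ge1$, the ratio $d_{t,s}/a_{t,s}$ is at most $2\rho e^{\theta_0}$. Otherwise it is at most $Ce^{\min\{j,H\}/\tau}/j$. This is bounded, because $e^{j/\tau}/j$ is convex and $e^{\theta_0}\le\sqrt H$. This proves (9).

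For the upper bound in (10), assume it for earlier periods. At the start of the current period, the vector $(y_{t,s})_s$ has norm at most $(\gamma+D/\tau)/k=o(\gamma\sqrt\tau)$. Its entries grow by at most $e^{\theta_0}$ during the period, so old impulses contribute $o(D^2)$ to $\|\mathbf d_t\|^2$. New impulses contribute at most $\gamma^2\sum_{1\le j<H}e^{2j/\tau}\le D^2/2$.

For the lower bound, let $s<t$ lie in one period. There $d$ is nondecreasing and $y_t\ge\gamma$, so (11) gives

$$d_t\ge\big(1-q^{t-s}-1/(k\tau)\big)y_t.$$

Insert this into the recursion for $y$. Since $H/\tau^2\to0$, we get $y_t\ge(1-o(1))\gamma e^{(t-s)/\tau}$ and $d_t\ge ky_t/2$. Summing $d_{t,s}^2$ over the first $\lceil\tau\rceil$ steps $s$ of the period proves (10).

**Step 2: the oracle and the intended trajectories.** Use a noiseless coordinate $z$ carrying the slope $f_0$ as a clock. For each $s\le T$, add a block $\mathbb R^J\times\mathbb R^J$ with $J=n^2T$. We call its two factors *active* and *label*. All coordinates start at zero.

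At a query, let $s$ be the index for which $z_s$ is nearest to $z$. The oracle draws a uniformly random signed basis vector $e\in\mathbb R^J$ and returns the noise $-\sigma'(\varphi e,e)$ in block $s$. Here $\sigma'=\sigma/\sqrt2$, and $\varphi\in(0,1]$ is chosen in Step 4. This oracle satisfies Assumption 3. It is locally constant near each clock value $z_s$, as Lemma B.4 requires.

Let $e^i_s$ be the draw of node $i$ at step $s$. Call an outcome *good* if, at every step, the $n$ draws use distinct coordinates. This has probability at least $1/2$.

For a good outcome, the intended position of node $i$ at time $t$ is $\pi^i_t+u^i_t$. Block $s$ of these two vectors is

$$\pi^i_t:\ \sigma'\big(\varphi a_{t,s}\bar e_s,\ a_{t,s}\bar e_s+d^0_{t,s}\,\delta e^i_s\big),\qquad u^i_t:\ \sigma'\big(\varphi d_{t,s}\,\delta e^i_s,\ 0\big).$$

Put $r=\sigma'\varphi D$. By (10), $\|u^i_t\|\le r$ always, and $\|u^i_t\|\ge cr$ at late steps. Let $\mathcal M$ contain all points $\pi_t^i$ and $\bar\pi_t$, over all nodes, times and good outcomes.

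**Step 3: the ridge.** Suppose that

$$2\varphi^2d_{t,s}\le k^2a_{t,s}\quad\text{for all }t,s.\tag{12}$$

We show that $\pi=\pi_t^i$ is a nearest point of $\mathcal M$ to $\pi+2u$, where $u=u_t^i$. This means

$$4\langle u,\pi'-\pi\rangle\le\|\pi'-\pi\|^2\qquad\text{for all }\pi'\in\mathcal M.\tag{13}$$

We check (13) in each block. Primes mark the data of $\pi'$; a point $\bar\pi$ is the case $d^0=0$.

We have $\|\bar e\|^2=\|\bar e'\|^2=\langle e^i,\bar e\rangle=1/n$ and $\langle e^i,\bar e'\rangle\le1/n$. Therefore

$$\langle\delta e^i,\bar e\rangle=0,\qquad \langle\delta e^i,\bar e'\rangle\le\tfrac12\|\bar e-\bar e'\|^2.$$

So the block contributes at most $2\sigma'^2\varphi^2da'\|\bar e-\bar e'\|^2$ to the left side of (13).

The label vector is $\sigma'((a-d^0)\bar e+d^0e^i)$. It is supported on the support of $\bar e$ and has the same signs. By (9), its entries there have size at least $\sigma'ka/n$. The same holds for the primed vector.

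Let $n_1$ count the coordinates in the support of $\bar e$ but not of $\bar e'$; the reverse count is equal. Let $n_2$ count the common coordinates with opposite signs. The labels contribute at least

$$\frac{\sigma'^2k^2}{n^2}\big(n_1(a^2+a'^2)+n_2(a+a')^2\big)\ \ge\ \sigma'^2k^2aa'\,\frac{2n_1+4n_2}{n^2}=\sigma'^2k^2aa'\|\bar e-\bar e'\|^2$$

to the right side of (13). Hence (12) implies (13).

Now take $f=f_0(z)+\Psi_{\mathcal M,\lambda,\Delta/4}$, with $\Psi$ acting on the blocks. Its curvature lies between $-\lambda$ and $\max\{\lambda,L/2\}$, and its gap is at most $3\Delta/4$.

If $\lambda r^2\le\Delta/4$, Lemma B.5 gives $\nabla\Psi(\pi_t^i+u_t^i)=-\lambda u_t^i$. These gradients average to zero over the nodes and vanish on the labels. So the mean, the active deviations and the label deviations obey the recursions for $a$, $d$ and $d^0$ respectively. By induction on $t$, the algorithm follows the intended trajectory on every good outcome.

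**Step 4: the amplitude.** We will choose $r$ with $\lambda^2r^2\le C_1\theta_0U$, for a fixed large constant $C_1$. The definitions of $r$ and $D$ then give

$$\varphi^2=\frac{\lambda^2r^2\tau}{\sigma'^2}e^{-2\theta_0}\le CC_1HUe^{-2\theta_0}\to0,$$

by (8). Moreover, $\varphi^2\rho e^{\theta_0}\le CC_1\,\rho HUe^{-\theta_0}$, and this also tends to zero:

- If $\theta_0=\frac12\log H$, then $\rho HUe^{-\theta_0}\le\sqrt{TU^2}$.
- If $\theta_0=(1-\varepsilon)\theta$, then (6) gives $\rho H=\theta/(\eta\ell)\le C\theta TU$. So $\rho HUe^{-\theta_0}\le CTU^2$.

By (9), condition (12) holds for large $T$.

**Step 5: error at the replicas.** We first show that $\gamma L<10U/\sigma^2$. Otherwise, choose $\lambda'\le L$ with $\gamma\lambda'=10U/\sigma^2$. Run the algorithm on $\lambda'x^2/2$ from zero, with noise $\pm\sigma$.

Apply Lemma B.3(b) to the deviations, with parameters $(\gamma,b)$, counting only noise from the current period. By (4), its hypothesis holds throughout the second half of each period. The noise variance is $\sigma^2(1-1/n)\ge\sigma^2/2$. This gives $\mathcal E_{\rm node}\ge(1-o(1))\gamma\lambda'\sigma^2/8>U$, a contradiction.

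Now choose $\lambda^2r^2=C_1\theta_0U$ in the ridge instance. Then

$$\lambda r^2=C_1\gamma HU\le CC_1TU^2\to0,$$

so Step 3 applies. Late steps make up a fraction at least $1/\theta_0$ of all steps. Hence

$$\mathcal E_{\rm node}\ge c\lambda^2r^2/\theta_0=cC_1U,$$

which exceeds $U$ for large $C_1$.

**Step 6: error at the averaged model.** Choose instead $L^2r^2=C_1\theta_0U$. Then $r\to0$, so Step 3 applies without any bound on $\gamma$. The averaged model sits on the ridge, and we add a slope that only it can see.

Let $\mathcal Q$ be the set of all node positions, including the clock, over all times and good outcomes. A *test point* is $(z_t,\bar\pi_t)$ for a good outcome and a time $t$ in the middle third of a period's late steps. Compare it with a point of $\mathcal Q$ from time $t'$.

- If $|t-t'|\le\tau$, then $t'$ is late. By (13), $\pi^i_{t'}$ is also a nearest point of $\mathcal M$ to $\pi^i_{t'}+u^i_{t'}$. Since $\bar\pi_t\in\mathcal M$, the distance is at least $\|u^i_{t'}\|\ge cr$.
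- If $|t-t'|>\tau$, the clock separates them. For $H/2\le s\le T$, concavity of $1-\beta^s$ gives $\eta(1-\beta^s)\ge E/(2RT)$. By (6) and (8),
$$|z_t-z_{t'}|\ge\frac{gE\tau}{2RT}\ge\frac{c}{\sqrt U R^2\theta_0}\ge\frac{c\,e^{\Lambda/2}\sqrt U}{\theta_0}\ge r .$$

So all test points are at distance at least $r'=cr$ from $\mathcal Q$, with $c$ independent of $C_1$.

Let $\psi=-\Psi_{\mathcal Q,\,4/r'^2,\,1}$. It equals one at test points, and it vanishes together with its gradient on $\mathcal Q$. Since $0\le\psi\le1$, smoothness gives $\|\nabla\psi\|\le\sqrt8/r'$. Introduce one more noiseless coordinate $\omega$, starting at zero, and add to $f$ the term

$$\frac{\varepsilon\ell}7\,r'^2\sin(\omega/r')\,\psi .$$

Its gradient is Lipschitz with constant $\varepsilon\ell(4+\sqrt8)/7\le\varepsilon\ell$, and its size tends to zero. So Assumptions 1 and 2 still hold.

The gradient of this term vanishes on $\mathcal Q\times\{0\}$, so the good trajectories are unchanged. The proof of Lemma B.4 applies on the good outcomes, which are the only ones we count. At each test point, the derivative in $\omega$ is $\varepsilon\ell r'/7$. Therefore

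$$\mathcal E_{\rm avg}\ge cr^2/\theta_0\ge cC_1U>U$$

for large $C_1$. ∎

### B.4. Lower bound

Fix one error measure. Tunings with worst-case error above $U$ need no argument, so consider one with worst-case error at most $U$.

Run it on $Lx^2/2$ with initial gap $\Delta$ and noise $\pm\sigma$. The mean follows (5) with $\varsigma^2=\sigma^2/n$. By Jensen's inequality, $\mathcal E_{\rm node}\ge\mathcal E_{\rm avg}=A$.

We first check that $\eta\alpha L\le1$.

- If $n\le R\sqrt\Lambda$, the most recent noise term alone gives $A\ge(\eta\alpha L)^2\sigma^2/(2n)$, while $nU\to0$.
- If $n>R\sqrt\Lambda$, Proposition B.6 and (3) give $\eta\alpha\le C\Lambda/H$.

Now (6) and Lemma B.3(a) give $\min\{\alpha,\eta L\}\ge cT^{-1/2}$. By Lemma B.3(c),

$$A\ge\frac\Delta{\eta T}+\frac{L\Delta}{\alpha T}+(1-o(1))\frac{L\eta\sigma^2}{2n}-o(U).$$

If $n\le R\sqrt\Lambda$, then $\sigma^2/n=(1-o(1))v$. If $n>R\sqrt\Lambda$, then Proposition B.6 and (3) give

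$$\frac{L\Delta}{\alpha T}=\frac{qL\Delta}{kT}\Big(\frac{\eta\ell H}\theta-1\Big)\ge\frac{L\eta v_0}{2(1+3\varepsilon)}-o(U).$$

In both cases,

$$A\ge\frac\Delta{\eta T}+(1-o(1))\frac{L\eta v}{2(1+3\varepsilon)}-o(U)\ge\frac{(1-o(1))\,U}{\sqrt{1+3\varepsilon}} .$$

Letting $\varepsilon\to0$ completes the proof of Theorem 4.1. ∎

## C. Convergence analysis of the look-ahead version

*Proof of Theorem 4.2.* **Agreement.** Fix a coordinate and two consecutive selection times $t_0<t_1$, taking $t_0=0$ at the start. On this coordinate,

$$\delta m_t=\alpha\sum_{t_0<s\le t}\beta^{t-s}\delta g_s\quad(t_0<t<t_1),\qquad \delta m_{t_1}=0.$$

Hence

$$\sum_{t_0<t\le t_1}\delta m_t=\sum_{t_0<s\le t_1}(1-\beta^{t_1-s})\,\delta g_s=\sum_{t_0<s\le t_1}W_s\,\delta g_s .$$

So $\delta x_{t_1+1}=\delta x_{t_0+1}$ on this coordinate, and item 1 follows by induction.

**Drift.** Between selections, each entry of $\delta x_{t+1}$ is a combination of the corresponding entries of the last $K$ vectors $\delta g_s$. The coefficients have size at most $\eta\alpha K$. Also $\|\delta g_s\|_*\le L\|\delta x_s\|_*+\zeta+\sigma$. Since $L\eta\alpha K^2\le\frac12$ for large $T$, induction gives

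$$\|\delta x_t\|_*\le V:=2\eta\alpha K^2(\sigma+\zeta).$$

Put $U_\infty=\sqrt{2L\Delta\sigma^2/(nT)}=L\eta\sigma^2/n$. Our choices of $\eta$ and $\alpha$ give

$$\kappa=O\big((n^5/T^3)^{1/8}\big)\to0,\qquad L^2V^2/U_\infty=O\big((n^5/T^3)^{1/4}\big)\to0 .$$

**Averaged model.** Define

$$p_t=\beta p_{t-1}+\alpha W_t\odot\bar g_t,\quad p_0=0,\qquad \hat x_t=\bar x_t-\frac{\eta\beta}\alpha p_{t-1}.$$

Since $\beta(p_t-p_{t-1})=\alpha(W_t\odot\bar g_t-p_t)$, we get $\hat x_{t+1}=\hat x_t-\eta(\bar m_t-p_t)$. So $\hat x_t$ follows (5) with input $(1-W_t)\odot\bar g_t$.

The vectors $W_t$ are deterministic, with entries in $[0,\alpha K]$. Lemma B.1 therefore applies to $\hat x_t$, with $\varsigma^2=\sigma^2/n$ and

$$e_t=(1-W_t)\odot h_t-\nabla f(\hat x_t),\qquad h_t=\frac1n\sum_i\nabla f_i(x_t^i).$$

Write $[\![\cdot]\!]$ for the root mean square over time and randomness. As in Lemma B.1,

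$$[\![p]\!]\le\alpha K\big([\![h]\!]+\sigma\sqrt{\alpha/n}\big).$$

Since $\kappa\le1$ and $\kappa\alpha\le L\eta$, this gives $\kappa[\![p]\!]\le\alpha K([\![h]\!]+\sqrt{U_\infty})$. Smoothness gives

$$[\![h-\nabla f(\hat x)]\!]\le LV+\kappa[\![p]\!].$$

Because $\alpha K\to0$, the last two bounds imply $[\![h]\!]=O(\sqrt{A+U_\infty})$. It follows that $\kappa^2[\![p]\!]^2$ and $B$ are both $o(A+U_\infty)$.

Here $U'=(1+o(1))U_\infty$ and $L\eta\to0$, so Lemma B.1 yields $A\le(1+o(1))U_\infty$. Finally, the square roots of both errors are at most

$$\sqrt A+\kappa[\![p]\!]+LV\le(1+o(1))\sqrt{U_\infty}.\qquad∎$$
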